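# When the Jackpot Manifold Shatters: Sharp Regularity Limits and Infinitely Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Contents**

- 1 Introduction: application examples, related works, main contribution
- 2 The Jackpot Set and its Limits: deterministic mappings, random mappings, discussion
- A Proofs

## Abstract

The Jackpot method summarizes the uncertainty region of a mapping $\Phi:\mathbb R^N\to\mathbb R^M$ near a point $x^\star$ by minimizing the misfit on parallel slices of codimension $D$. Munier, Soubies and Weiss proved that the minimizers locally form a manifold when $\Phi$ is $\mathcal C^2$, and left the $\mathcal C^1$ case open. We show that the answer is negative for standard random models. Let $M>N-D$, and let $\Phi$ be a fixed $\mathcal C^2$ mapping plus either an infinitely wide random ReLU network of any depth or a Matérn field of smoothness $1<s<2$. Then $\Phi$ is $\mathcal C^1$, but almost surely the Jackpot set has uncountably many connected components, and no branch of local minimizers is continuous on an open set. For ReLU networks, the largest jump at tolerance $\varepsilon\to0$ is $\varepsilon^2\log(1/\varepsilon)$, up to random constants.

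We also locate the deterministic threshold. An $L$-Lipschitz Jacobian whose $(N-D)$-th singular value at $x^\star$ is $\sigma>0$ gives a Lipschitz manifold up to the optimal radius $(3-\sqrt7)\sigma/L$. When $M\ge N$, every weaker concave modulus of continuity allows a totally disconnected Jackpot set.

**Keywords:** Inverse problem, identifiability, Gaussian fields, neural networks

## 1. Introduction

Consider a $\mathcal C^1$ mapping $\Phi:\mathbb R^N\to\mathbb R^M$ and a point $x^\star$. Set $\Psi=\Phi-\Phi(x^\star)$ and call $\|\Psi\|$ the *misfit*. Norms are Euclidean or operator norms, and balls are closed. The uncertainty region is
$$\mathcal U^\varepsilon_\delta=\{x\in\mathcal B(x^\star,\delta):\ \|\Psi(x)\|\le\varepsilon\}.$$

Munier, Soubies and Weiss (2025) describe it as follows. Fix $1\le D<N$. Let $J^\star=J_\Phi(x^\star)$ have singular values $\sigma_1^\star\ge\dots\ge\sigma_N^\star$, and assume throughout that $\sigma=\sigma^\star_{N-D}>0$. Write $x=(z,y)$, where $z\in\mathbb R^D$ holds the coordinates of $x-x^\star$ along the last $D$ right singular vectors and $y$ holds the others. A *slice* is a set on which $z$ is constant. Jackpot picks a local minimizer $\gamma(z)$ of the misfit in each slice.

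Their Theorem 9 shows that these points form a manifold near $x^\star$ if $\Phi$ is $\mathcal C^2$. Just before it, they pose the $\mathcal C^1$ case as an open problem.

> **Main objective** Determine how much regularity the manifold structure requires, and measure its failure on common models that have less.

### 1.1 Application Examples

We study mappings of the form
$$\Phi=\Phi_0+(G^1,\dots,G^M),\tag{1}$$
where $\Phi_0$ is a fixed $\mathcal C^2$ mapping, possibly zero, and the $G^i$ are independent copies of a centered Gaussian field $G$.

#### 1.1.1 Infinitely Wide ReLU Networks

Let $G_0(x)=\langle w,x\rangle+b$, where $(w,b)$ is a nondegenerate centered Gaussian vector. Define centered Gaussian fields by
$$\mathbb E\,G_{\ell+1}(x)G_{\ell+1}(x')=\alpha_\ell\,\mathbb E\,G_\ell(x)_+G_\ell(x')_++\alpha'_\ell,\qquad\alpha_\ell>0,\quad\alpha_\ell'\ge0.\tag{2}$$
The outputs of a random ReLU network with $\ell$ hidden layers converge to independent copies of $G_\ell$ as the widths grow (Neal, 1996; Hanin, 2023).

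#### 1.1.2 Gaussian Surrogates

Computer models are often emulated or corrected by Gaussian fields (Kennedy and O'Hagan, 2001). The Matérn field of smoothness $s$ has spectral density proportional to $(a^2+\|\zeta\|^2)^{-s-N/2}$ with $a>0$. The value $s=3/2$ is a standard choice (Rasmussen and Williams, 2006).

### 1.2 Related Works

**Stability of least squares** The positive results of Munier et al. (2025) use implicit function theorems, for $\mathcal C^2$ mappings or for Jacobians that are both Lipschitz and definable. Conditions that bound the product of residual and curvature are classical (Chavent, 2009). Our Lemma 10 is of this type.

**Jumps of random minimizers** The closest phenomenon is the density of shocks in the one-dimensional Burgers equation with Brownian initial velocity (Sinai, 1992; She, Aurell and Frisch, 1992; Bertoin, 1998). There the parameter tilts a single random potential linearly, and Markov methods apply. Here each slice sees a different part of the field, the dimensions are arbitrary, and the objective is not Gaussian.

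**Geometry of wide networks** The Sobolev nature of ReLU kernels is known (Bach, 2017; Bietti and Bach, 2021). On the sphere, Di Lillo et al. (2025) prove that the limiting fields are $\mathcal C^1$ and compute the expected volumes of their level sets. Di Lillo (2025) gives numerical evidence that they have infinitely many critical points. These works do not follow minimizers as a parameter varies.

**Methods** Planting ring-shaped bumps in a Gaussian field is the barrier method of Nazarov and Sodin (2009). Our rings must surround a minimizer, whose position depends on the field. We handle this dependence with the inequality of Harris (1960). Almost sure uniqueness in a fixed slice follows a standard pattern; see Kim and Pollard (1990).

### 1.3 Main Contribution

We answer the open problem negatively. When $M>N-D$, the manifold structure fails with probability one for ReLU fields and for Matérn fields with $1<s<2$ (Theorem 7 and Corollary 8). Theorem 9 bounds the largest jump above and below by the same order, including the logarithm. Theorems 3 and 4 show that, among concave moduli of continuity for the Jacobian, the Lipschitz condition is the exact threshold for a general guarantee.

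## 2. The Jackpot Set and its Limits

A slice may contain several local minimizers, so we keep track of all of them.

**Definition 1 (Minimizers and the Jackpot set)** *For $\rho>0$, define the closed set*
$$\mathcal L_\rho=\{(z,y):\ \|\Psi(z,y)\|\le\|\Psi(z,y')\|\text{ whenever }\|y'-y\|\le\rho\}.$$
*The union $\mathcal L=\bigcup_{\rho>0}\mathcal L_\rho$ consists of all local minimizers within slices.*

*Call $\delta>0$ admissible if $\|J_\Phi-J^\star\|\le\sigma/8$ on $\mathcal B(x^\star,2\delta)$. For $\|z\|\le\delta$, let $\Gamma(z)$ be the set of minimizers of the misfit on the part of slice $z$ in this ball. The Jackpot set is*
$$\mathcal M^\varepsilon_\delta=\mathcal U^\varepsilon_\delta\cap\bigcup_{\|z\|\le\delta}\Gamma(z).$$

All small radii are admissible. When local minimizers are unique, this is the set of Munier et al. (2025). All proofs are in Appendix A.

**Lemma 2** *For admissible $\delta$, the set $\Gamma(z)$ is the set of minimizers of the misfit on $\{z\}\times\mathcal B(0,\|z\|)$. Moreover, $\bigcup_z\Gamma(z)$ is compact and $\mathcal M^\varepsilon_\delta\subseteq\mathcal L_\delta$.*

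### 2.1 Deterministic Mappings

A Lipschitz Jacobian suffices, without definability.

**Theorem 3 (Optimal radius)** *Suppose that $J_\Phi$ is $L$-Lipschitz on $\mathcal B(x^\star,\delta)$ and*
$$L\delta<(3-\sqrt7)\,\sigma.$$
*Then the part of $\mathcal L$ in the interior of this ball is the graph of a Lipschitz function on an open neighborhood of $0\in\mathbb R^D$. The constant cannot be increased, even for quadratic mappings of the plane.*

No weaker modulus suffices, however well conditioned $J^\star$ is.

**Theorem 4 (Optimal regularity)** *Let $\omega$ be concave and nondecreasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0$. For every injective $J^\star\in\mathbb R^{M\times N}$ and every $1\le D<N$, there is a $\mathcal C^1$ mapping with*
$$J_\Phi(x^\star)=J^\star,\qquad\|J_\Phi(x)-J_\Phi(x')\|\le\omega(\|x-x'\|)\quad\text{for all }x,x',$$
*such that $\mathcal L\cap\mathcal B(x^\star,1)$ is totally disconnected.*

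### 2.2 Random Mappings

#### 2.2.1 A Class of Rough Fields

Write $\Delta_vf(x)=f(x+v)+f(x-v)-2f(x)$.

**Assumption 5 (Roughness of order $s\in(1,2)$)** *The centered Gaussian field $G$ has $\mathcal C^1$ paths. For each ball $\Omega$ there is a constant $C$ with the following properties.*

*(i) For $x,x'\in\Omega$, we have $\mathbb E\|\nabla G(x)-\nabla G(x')\|^2\le C\|x-x'\|^{2s-2}$.*

*(ii) If $c\in\Omega$, $I\subset\mathbb N$ is finite, $|a_k|\le1$, and $\|x_k-c\|,\|v_k\|\le2^{-k}$, then*
$$\mathbb E\Big(\sum_{k\in I}a_k2^{ks}\Delta_{v_k}G(x_k)\Big)^2\le C|I|.$$

*(iii) For every finitely supported signed measure $\nu$ on $\Omega$,*
$$\int|\hat\nu(\zeta)|^2(1+\|\zeta\|^2)^{-s-N/2}\,d\zeta\le C\,\mathbb E\Big(\int G\,d\nu\Big)^2.$$

Condition (i) bounds the fluctuations, (ii) limits correlations between scales, and (iii) requires at least as much randomness as a Matérn field.

**Proposition 6** *Matérn fields of smoothness $s\in(1,2)$ satisfy Assumption 5. The ReLU fields $G_\ell$ satisfy it with $s=3/2$ for every $\ell\ge1$.*

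#### 2.2.2 Loss of the Manifold Structure

Call a point $x_0$ *encircled* if, for arbitrarily small $r>0$, the shell $\{3r\le\|x-x_0\|\le4r\}$ is disjoint from $\mathcal L_{12r}$. An encircled point of $\mathcal L_\rho$ is a connected component of $\mathcal L_\rho$ by itself.

**Theorem 7 (Typical minimizers are encircled)** *Let $\Phi$ be given by (1), with $G$ satisfying Assumption 5. Fix $x^\star$ and suppose $M>N-D$. Almost surely, $\sigma>0$ and, for Lebesgue-almost every $z\in\mathbb R^D$, every point of $\mathcal L$ in slice $z$ is encircled.*

**Corollary 8** *Under the assumptions of Theorem 7, the following hold almost surely.*

1. *For all $\varepsilon>0$ and admissible $\delta$, every neighborhood of $x^\star$ in $\mathcal M^\varepsilon_\delta$ has uncountably many connected components. No such neighborhood is a topological manifold, with or without boundary.*
2. *No continuous function on a nonempty open subset of $\mathbb R^D$ has its graph in $\mathcal L$.*
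3. *For every Lipschitz $g:\mathbb R^D\to\mathbb R^{N-D}$, the set $\{z:(z,g(z))\in\mathcal L\}$ has measure zero.*
4. *If $D=1$ and $\delta$ is small enough, then $\mathcal M^\varepsilon_\delta$ is totally disconnected.*

Items 2 and 3 concern all local minimizers. No other rule for choosing $\gamma(z)$ among them can restore continuity.

#### 2.2.3 The Size of the Jumps

Set
$$\varphi(\varepsilon)=\big(\varepsilon^2\log(1/\varepsilon)\big)^{1/(4-2s)}.$$
For ReLU networks, $\varphi(\varepsilon)=\varepsilon^2\log(1/\varepsilon)$.

**Theorem 9 (Exact order of the largest jump)** *Under the assumptions of Theorem 7, almost surely, for each admissible $\delta$ there are $c,C>0$ such that the following hold for all small $\varepsilon$.*

1. *Any two points $(z,y),(z',y')\in\mathcal L\cap\mathcal U^\varepsilon_\delta$ satisfy $\|y-y'\|\le4\|z-z'\|+C\varphi(\varepsilon)$.*
2. *Some slice contains two points of $\mathcal M^\varepsilon_\delta$ at distance at least $c\,\varphi(\varepsilon)$.*

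### 2.3 Discussion

**Consequences for Jackpot** Theorem 5 of Munier et al. (2025) states local uniqueness for $\mathcal C^1$ mappings, while its proof treats the $\mathcal C^2$ and Lipschitz definable cases. Theorem 9 above shows that uniqueness needs an additional hypothesis of this kind. For our fields, the Lipschitz constant of $\gamma$ used in their discretization bound (their Corollary 15) is infinite on every open set.

**What survives** The jumps are $o(\varepsilon)$, whereas the central slice of the uncertainty region has diameter of order $\varepsilon$. On a grid whose step is at least $\varphi(\varepsilon)$, Theorem 9 bounds all difference quotients. A plot at that resolution can therefore look like a manifold.

**Role of the assumptions** If $M=N-D$, the Jackpot set is locally the zero set of $\Psi$, which is a $\mathcal C^1$ manifold. Matérn fields with $s>2$ are $\mathcal C^2$ and also give manifolds. For fixed $x^\star$, our conclusions pass to any law absolutely continuous with respect to that of (1). This includes the posterior given finitely many observations with Gaussian noise.

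**Limitations** The constants in Theorem 9 depend on the sample and on the dimensions. We do not treat finite widths, training by gradient descent, or $s=2$. Total disconnectedness in the random model remains open for $D\ge2$.

## Appendix A. Proofs

Unnumbered constants $c,C$ may change between lines.

### A.1 Deterministic Mappings

The vectors $J^\star(z,0)$ and $J^\star(0,y)$ are orthogonal. Their norms are respectively at most $\sigma\|z\|$ and at least $\sigma\|y\|$.

#### A.1.1 Proof of Lemma 2

Let $(z,y)\in\mathcal B(x^\star,2\delta)$ with $\|y\|>\|z\|$, and put $a=\|J^\star(z,0)\|\le\sigma\|y\|$. Then
$$\|\Psi(z,y)\|-\|\Psi(z,0)\|\ge\sqrt{a^2+\sigma^2\|y\|^2}-a-\tfrac38\sigma\|y\|\ge\big(\sqrt2-\tfrac{11}8\big)\sigma\|y\|>0.$$
This gives the first claim. Compactness follows because $\mathcal B(0,\|z\|)$ varies continuously with $z$. The inclusion follows because $\mathcal B(x,\delta)\subseteq\mathcal B(x^\star,2\delta)$ for $x\in\mathcal M^\varepsilon_\delta$. ∎

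#### A.1.2 Proof of Theorem 3

**Lemma 10 (Two-point inequality)** *Suppose that $J_\Phi$ has modulus of continuity $\omega$ on $\mathcal B(x^\star,\delta)$, and that $\|J_\Phi-J^\star\|\le\sigma-\mu$ there, with $\mu>0$. If $x_1,x_2\in\mathcal L\cap\mathcal U^\varepsilon_\delta$ and $h=x_2-x_1=(h_z,h_y)$, then*
$$\mu^2\|h_y\|\le2\sigma\mu\|h_z\|+2\varepsilon\int_0^1\omega(t\|h\|)\,dt.\tag{3}$$

**Proof** Let $\bar J$ be the average of $J_\Phi$ on $[x_1,x_2]$. Set $a=\bar J(0,h_y)$ and $b=\bar J(h_z,0)$. Then $\|a\|\ge\mu\|h_y\|$, $\|b\|\le2\sigma\|h_z\|$, and $a+b=\Psi(x_2)-\Psi(x_1)$.

Optimality gives $\Psi(x_i)\perp J_\Phi(x_i)(0,h_y)$. Also $\|\bar J-J_\Phi(x_i)\|\le I$, where $I$ is the integral in (3). Hence
$$\|a\|^2-\|a\|\|b\|\le\langle a+b,a\rangle\le2\varepsilon I\|h_y\|\le2\varepsilon I\|a\|/\mu.$$
If $h_y\ne0$, divide by $\|a\|$. Otherwise (3) is trivial. ∎

Let $x=(z,y)\in\mathcal L\cap\mathcal B(x^\star,\delta)$. Orthogonality and Taylor's formula give
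$$\|\Psi(x)\|\le\|\Psi(x)-J_\Phi(x)(0,y)\|\le\|\Psi(z,0)\|+\tfrac L2\|y\|^2\le\sigma\delta+\tfrac L2\delta^2=:\bar\varepsilon.$$
Take $\mu=\sigma-L\delta$. The hypothesis implies $\mu^2>L\bar\varepsilon$, and (3) yields
$$(\mu^2-L\bar\varepsilon)\|h_y\|\le(2\sigma\mu+L\bar\varepsilon)\|h_z\|.$$
Thus $\mathcal L$ is a Lipschitz graph within the ball.

Each interior local minimizer is strict, since a nearby tie would be a second local minimizer. The misfit is therefore strictly larger on a small sphere around it in its slice. This persists in nearby slices, so the domain of the graph is open. It contains $0$.

For optimality, take $x^\star=0$, $0<\tau<1$, and
$$\Phi(z,y)=\big((1-z)y,\ a(z)-y^2/2\big),\qquad a(z)=\tau z+z^2/2.$$
The matrix $J_\Phi(x+h)-J_\Phi(x)$ is $\|h\|$ times a rotation, so $L=\sigma=1$. Moreover,
$$\|\Phi(z,y)\|^2=a(z)^2+\big((1-z)^2-a(z)\big)y^2+y^4/4.$$
At the first positive root of $(1-z)^2=a(z)$, the branch $y=0$ splits in two. There $\mathcal L$ consists of three arcs with a common endpoint. This root tends to $3-\sqrt7$ as $\tau\to1$. ∎

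#### A.1.3 Proof of Theorem 4

Take $x^\star=0$. Let $\mathcal X_0$ consist of the smooth $g:\mathbb R^N\to\mathbb R^M$ supported in $\mathcal B(0,2)$ such that $g(0)=0$, $J_g(0)=0$, $\sup\|J_g\|<\sigma_N^\star/2$, and $J_g$ has modulus $\lambda\omega$ for some $\lambda<1$. Its closure $\mathcal X$ in the $\mathcal C^1$ norm is complete and contains $0$. For $g\in\mathcal X$, the mapping $\Psi(x)=J^\star x+g(x)$ has the required Jacobian and modulus. It vanishes only at $0$.

Put $T_k=\{1/k\le\|x\|\le1\}$ and $K_k(g)=\mathcal L_{1/k}\cap T_k$. Let $\mathcal O_{k,l}$ be the set of $g$ for which $K_k(g)$ is covered by pairwise disjoint open sets of diameter at most $1/l$. If $g_n\to g$ and $x_n\in K_k(g_n)$, all limit points of $(x_n)$ lie in $K_k(g)$. Hence $\mathcal O_{k,l}$ is open.

To prove density, fix $g\in\mathcal X_0$. Choose orthonormal coordinates in which $\mathbf 1=(1,\dots,1)$ is parallel to the slices, and let $P(x)=\prod_i\sin^2(\pi x_i)$. The function $x\mapsto\int_{-1/2}^{1/2}P(x+t\mathbf 1)\,dt$ is positive, continuous and periodic, so it is bounded away from zero. Take a smooth cutoff $\chi$ supported in $\mathcal B(0,2)\setminus\{0\}$ and equal to $1$ near $T_k$. Set
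$$\Psi_r(x)=\big(1-Ar^2\chi(x)P(x/r)\big)\Psi(x).$$
Near $T_k$, the function $\|\Psi\|$ is smooth and bounded away from zero. If $x\in T_k$, $P(x/r)=0$ and $r$ is small, then
$$\int_{-1/2}^{1/2}\|\Psi_r(x+tr\mathbf 1)\|\,dt\le\|\Psi_r(x)\|+(C-cA)r^2,$$
with $c,C>0$ independent of $A$. Fix $A>C/c$. For small $r$, the perturbed set $K_k$ avoids the grid $\{P(x/r)=0\}$, whose complement consists of disjoint open cubes of side $r$.

The first and second derivatives of $\Psi_r-\Psi$ are $O(r)$ and $O(1)$. By concavity of $\omega$, its Jacobian has modulus
$$C\min(t,r)\le C\frac r{\omega(r)}\,\omega(t).$$
Since $r/\omega(r)\to0$, the perturbed function stays in $\mathcal X_0$ and converges to $g$. This proves density.

Baire's theorem gives $g\in\bigcap_{k,l}\mathcal O_{k,l}$. Each compact set $K_k(g)$ is then zero-dimensional. A separable metric space that is a countable union of closed zero-dimensional sets is zero-dimensional (Hurewicz and Wallman, 1941, Chapter II). Hence $\mathcal L\cap\mathcal B(0,1)=\{0\}\cup\bigcup_kK_k(g)$ is totally disconnected. ∎

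### A.2 Proof of Proposition 6

In both cases, (i) for the mean-square gradient gives a $\mathcal C^1$ version by Kolmogorov's criterion.

**Matérn fields** Property (iii) is immediate. Property (i) follows from
$$\int\min(4,\|\zeta\|^2t^2)\,\|\zeta\|^{2-2s-N}d\zeta=Ct^{2s-2}.$$
In (ii), the Fourier symbol of the $k$-th term is bounded by $m_k(\zeta)=2^{ks}\min(4,4^{-k}\|\zeta\|^2)$. Summing two geometric series gives $\sum_km_k(\zeta)\le C\|\zeta\|^s$. The variance is thus at most $C\sum_{k\in I}\int m_k(\zeta)\|\zeta\|^{-s-N}d\zeta$. By scaling, these integrals have a common finite value.

**ReLU fields, (i) and (ii)** We argue by induction, starting from the affine field $G_0$. Suppose that $G=G_\ell$ has $\mathcal C^1$ paths and satisfies (i) and (ii). Its variance is positive everywhere by (2). Let $\Lambda$ be the supremum of $\|\nabla G\|$ on the $2$-neighborhood of $\Omega$. As a Gaussian supremum, it has finite moments. We claim that
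$$\mathbb E\big[\Lambda^2\,\mathbf 1\{|G(c)|\le t\Lambda\}\big]\le Ct\qquad(c\in\Omega,\ t>0).\tag{4}$$

Write $G=G(c)f+\tilde G$, with $f$ deterministic and $\tilde G$ independent of $G(c)$. Cauchy–Schwarz gives $\|\nabla f\|\le C_0$, uniformly in $c$. Define $\tilde\Lambda$ from $\tilde G$ as $\Lambda$ was defined from $G$. Then $|\Lambda-\tilde\Lambda|\le C_0|G(c)|$. For $t\le1/(2C_0)$, the event in (4) implies $\Lambda\le2\tilde\Lambda$. Since $G(c)$ has bounded density, the expectation is at most $Ct\,\mathbb E\tilde\Lambda^3\le C't$. For larger $t$, (4) is trivial.

The map $x\mapsto G(x)_+$ has mean-square gradient $\mathbf 1_{G(x)>0}\nabla G(x)$. A sign change between $x$ and $x'$ forces $|G(x)|\le\Lambda\|x-x'\|$. Thus (2), (4) and the induction hypothesis give (i) for $G_{\ell+1}$.

For (ii), write $\Delta_{v_k}G_+(x_k)=\mathbf 1_{G(c)>0}\Delta_{v_k}G(x_k)+e_k$. The same sign argument gives
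$$|e_k|\le8\Lambda2^{-k}\,\mathbf 1\{|G(c)|\le2^{1-k}\Lambda\}.$$
By (4), $2^{3(k+l)/2}\,\mathbb E|e_ke_l|\le C2^{-|k-l|/2}$, whose sum over $I\times I$ is at most $C|I|$. The induction hypothesis controls the other terms.

**ReLU fields, (iii)** We have $G_+=(G+|G|)/2$, and the fields $G$ and $|G|$ are orthogonal by symmetry. Hence
$$\mathbb E\Big(\int G_{\ell+1}\,d\nu\Big)^2\ge\frac{\alpha_\ell}4\,\mathbb E\Big(\int G_\ell\,d\nu\Big)^2,$$
and it suffices to treat $G_1$.

Suppose $\Omega\subseteq\mathcal B(0,R)$. For a unit vector $\theta$, put $f_\theta(t)=\int(\langle\theta,x\rangle-t)_+\,d\nu(x)$. In (2), keep only the weights $(w,b)=(a\theta,-at)$ with $1\le a\le2$ and $|t|\le R+1$. This gives
$$\mathbb E\Big(\int G_1\,d\nu\Big)^2\ge c\int_{\mathbb S^{N-1}}\int_{|t|\le R+1}f_\theta(t)^2\,dt\,d\theta.$$
The distribution $f_\theta''$ is the projection $\nu_\theta$ of $\nu$ on the direction $\theta$. Let $\chi$ be a smooth cutoff equal to $1$ on $[-R,R]$ and supported in $[-R-1,R+1]$. For test functions $g$, we have $\int g\,d\nu_\theta=\int f_\theta(\chi g)''$. By duality, the inner integral above is at least
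$$c\|\nu_\theta\|_{H^{-2}}^2=c\int_{\mathbb R}|\hat\nu(\lambda\theta)|^2(1+\lambda^2)^{-2}d\lambda.$$
Integration over $\theta$ produces the weight $(1+\|\zeta\|^2)^{-2}\|\zeta\|^{1-N}\ge(1+\|\zeta\|^2)^{-(N+3)/2}$. This is (iii) with $s=3/2$. ∎

### A.3 Barriers Around Minimizers

From now on, the assumptions of Theorem 7 hold. We use three standard facts. The first two are in Adler and Taylor (2007, Sections 1.3 and 2.1).

- **Dudley's bounds.** Let $X$ be a continuous centered Gaussian field on a ball, with $\mathbb E|X(x)-X(x')|^2\le C\|x-x'\|^{2H}$. Its expected oscillation on a ball of radius $r$ is $O(r^H)$. Almost surely, its modulus of continuity is $O(t^H\sqrt{\log(1/t)})$.
- **Borell–TIS inequality.** If $W$ is the supremum of an almost surely bounded centered Gaussian process with variances at most $v$, then $\mathbb P(W>\mathbb EW+\lambda)\le e^{-\lambda^2/(2v)}$.
- **Harris's inequality.** For finitely many independent real variables, a coordinatewise increasing event $E$ and a decreasing event $E'$ satisfy $\mathbb P(E\cap E')\le\mathbb P(E)\mathbb P(E')$.

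Applying (iii) to difference quotients and using Fatou's lemma shows that $\nabla G(x^\star)$ is nondegenerate. So $J^\star$ almost surely has rank $\min(M,N)>N-D$, and
$$\sigma\ge\tau:=\sigma^\star_{N-D+1}>0.$$
Let $\mathcal F$ be the sigma-field generated by $(\Phi(x^\star),J^\star)$. We choose the singular vectors, and a unit vector $e$ parallel to the slices, to be $\mathcal F$-measurable.

#### A.3.1 Rings

Fix $R\ge1$, and put $\Omega=\mathcal B(x^\star,R+1)$ and $r_k=64^{-k}$ for $k\ge1$. Fix nonrandom nested tilings of $\mathbb R^N$ by half-open cubes of diameter $r_k$.

A *ring* of level $k$ is a pair $j=(k,c)$, where $c$ is the center of a level-$k$ cube meeting $\mathcal B(x^\star,R)$ and $\|c-x^\star\|>7r_k$. Choose a smooth $\psi\ge0$ supported in $\{1\le\|x\|\le6\}$ and equal to $1$ on $\{2\le\|x\|\le5\}$. Set
$$h_j(x)=\beta r_k^s\,\psi\big((x-c)/r_k\big),\qquad\mathcal A_j=\{2r_k\le\|x-c\|\le5r_k\}.$$

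**Lemma 11** *For small $\beta>0$, an extension of the probability space carries independent standard Gaussian vectors $\xi_j\in\mathbb R^M$, jointly Gaussian with $\Phi|_\Omega$, such that $\operatorname{Cov}(\Phi(x),\xi_j)=h_j(x)\mathrm{Id}_M$.*

**Proof** Put $\kappa=s+N/2$. For finitely supported coefficients $(a_j)$, let $g_k$ be the level-$k$ part of $\sum a_jh_j$, and let $A_k$ be the $\ell^2$ norm of its coefficients. The supports at one level have bounded overlap, so
$$\|g_k\|_{H^p}\le C_p\,\beta A_kr_k^{\kappa-p}$$
for integers $p\ge0$. Interpolation extends this to real $p\ge0$. For $k\le l$,
$$|\langle g_k,g_l\rangle_{H^\kappa}|\le\|g_k\|_{H^{\kappa+1}}\|g_l\|_{H^{\kappa-1}}\le C\beta^2A_kA_l\,64^{k-l}.$$
Hence $\|\sum a_jh_j\|_{H^\kappa}\le C\beta\|a\|$. By duality and (iii), small $\beta$ gives
$$\sum_j\Big(\int h_j\,d\nu\Big)^2\le\mathbb E\Big(\int G\,d\nu\Big)^2$$
for every finitely supported $\nu$ on $\Omega$. Thus the prescribed joint covariance is positive semidefinite. ∎

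Fix such a $\beta$. For an $\mathcal F$-measurable unit vector $u\in\mathbb R^M$ and a finite set $\mathcal I$ of rings, write
$$t_j=\langle\xi_j,u\rangle,\qquad\Psi_{\mathcal I}=\Psi-u\sum_{j\in\mathcal I}t_jh_j.$$
The field $\Phi-\sum_{\mathcal I}h_j\xi_j$ is independent of $(\xi_j)_{j\in\mathcal I}$ and agrees with $\Phi$ near $x^\star$. Splitting each $\xi_j$ along $u$ and $u^\perp$ gives the following property.

> **(P)** Conditionally on $\mathcal F$, the variables $(t_j)_{j\in\mathcal I}$ are independent standard Gaussians, independent of $\Psi_{\mathcal I}|_\Omega$.

For a ring $j=(k,c)$, put $v_j=12r_ke$ and define its *background*
$$\eta_j=\sup_{x\in\mathcal A_j}\big\|r_k^{-s}\Delta_{v_j}\Psi(x)+2\beta t_ju\big\|.$$
Since $\Delta_{v_j}h_j=-2\beta r_k^s$ on $\mathcal A_j$, the contribution of the ring itself cancels in this expression. We will use the identity
$$\Delta_v\|\Psi\|^2(x)=2\langle\Psi(x),\Delta_v\Psi(x)\rangle+\sum_\pm\|\Psi(x\pm v)-\Psi(x)\|^2.$$
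If $\|J_\Phi\|\le\Lambda$ on $\mathcal B(c,17r_k)$, it gives, for $x\in\mathcal A_j$,
$$\Delta_{v_j}\|\Psi\|^2(x)\le2r_k^s\big(\eta_j\|\Psi(x)\|-2\beta t_j\langle u,\Psi(x)\rangle\big)+288\Lambda^2r_k^2.\tag{5}$$
When the right side is negative, one of $x\pm v_j$ has smaller misfit than $x$. In that case $x\notin\mathcal L_{12r_k}$.

#### A.3.2 Chains

Let $x_0\in\mathcal B(x^\star,R)$ with $\|x_0-x^\star\|\ge8r_n$. Its *$(n,m)$-chain* consists of the rings of levels $n,\dots,n+m-1$ whose cubes contain $x_0$. Each such ring $j=(k,c)$ satisfies $\|c-x_0\|\le r_k/2$, so
$$\{3r_k\le\|x-x_0\|\le4r_k\}\subseteq\mathcal A_j.\tag{6}$$
The support of $h_j$ and the sets $\mathcal A_j\pm v_j$ lie in the *zone* $\{r_k/2\le\|x-x_0\|\le18r_k\}$. The zones of a chain are pairwise disjoint and do not contain $x_0$.

**Lemma 12 (Uniform control of the background)** *There is a nonrandom $C_1$ such that, almost surely, for all large $n$, all $m\le n$, all unit vectors $u,e$ and every $(n,m)$-chain $\mathcal C$,*
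$$\sum_{j\in\mathcal C}\eta_j\le C_1\sqrt{mn}.$$

**Proof** Fix a chain. The smooth part $\Phi_0$ contributes at most $Cm$. The rest is at most $\sum_{i=1}^MW_i$, where
$$W_i=\sum_{j=(k,c)\in\mathcal C}\Big(\sup_{x\in\mathcal A_j,\ \|v\|=12r_k}r_k^{-s}|\Delta_vG^i(x)|+2\beta|\xi_j^i|\Big).$$
Each second difference is at most $12r_k$ times the oscillation of $\nabla G^i$ on $\mathcal B(c,17r_k)$. Dudley's bound and (i) give $\mathbb EW_i\le Cm$.

Writing absolute values as maxima over signs expresses $W_i$ as the supremum of a centered Gaussian process. Its variances are at most $Cm$, by (ii) at the dyadic scales $16r_k$. Therefore
$$\mathbb P(W_i>Cm+\lambda\sqrt{mn})\le e^{-\lambda^2n/(2C)}.$$
A chain is determined by $n$, $m$ and its smallest cube. There are thus at most $Cn\,64^{2nN}$ chains with $m\le n$. Take $\lambda$ large and apply Borel–Cantelli. ∎

The next lemma is the main step. Raising a ring around a minimizer leaves the minimizer in place. Conditioning on its position therefore cannot make high rings less likely. Let $Q$ denote the standard Gaussian tail function.

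**Lemma 13 (Rings around random minimizers)** *Let $S_1,\dots,S_p\subseteq\mathcal B(x^\star,R)$ be compact sets at distance at least $40r_n$ from each other and from $x^\star$. Let $E$ be the event that, on each $S_i$, we have $\langle u,\Psi\rangle>0$ and the misfit has a unique minimizer $x_i$.*

*On $E$, call a ring quiet if it belongs to the $(n,m)$-chain of some $x_i$ and $\eta_j\le K$. Then*
$$\mathbb P\big(E,\text{ there are at least }q\text{ quiet rings, and all of them have }t_j<A\ \big|\ \mathcal F\big)\le e^{-qQ(A)}.$$
*The sets and parameters may be $\mathcal F$-measurable.*

**Proof** Condition on $\mathcal F$. Partition $E$ into finitely many events $E_{\mathcal I}$, according to the union $\mathcal I$ of the chains of the $x_i$. Fix a possible value of $\mathcal I$. Its rings have pairwise disjoint zones, so every $\eta_j$ with $j\in\mathcal I$ is a function of $\Psi_{\mathcal I}$. Condition further on $\Psi_{\mathcal I}$. This fixes the set $\mathcal Q=\{j\in\mathcal I:\eta_j\le K\}$.

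We claim that $E_{\mathcal I}$ is increasing in $(t_j)_{j\in\mathcal I}$. Suppose it holds, and increase $t_j$ by $a>0$. Positivity of $\langle u,\Psi\rangle$ is preserved. On each $S_i$, the squared misfit changes by
$$2ah_j\langle u,\Psi\rangle+a^2h_j^2\ge0.$$
The change is zero at every $x_i$, because $h_j(x_i)=0$. The unique minimizers and their chains are therefore unchanged, which proves the claim.

The event $\{t_j<A\text{ for all }j\in\mathcal Q\}$ is decreasing. By (P), its conditional probability is $(1-Q(A))^{|\mathcal Q|}$, which is at most $e^{-qQ(A)}$ when $|\mathcal Q|\ge q$. Harris's inequality bounds the contribution of $\mathcal I$ by $e^{-qQ(A)}\,\mathbb P(E_{\mathcal I}\mid\mathcal F)$. Sum over the disjoint events $E_{\mathcal I}$. ∎

**Lemma 14 (General position)** *Let $z\ne0$, a compact set $S\subseteq\mathcal B(x^\star,R)$ and a unit vector $u$ be $\mathcal F$-measurable. Almost surely:*

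*(a) $\Psi$ has no zero in the part of slice $z$ within $\mathcal B(x^\star,R)$;*

*(b) if $\langle u,\Psi\rangle>0$ on $S$, the misfit has at most one minimizer on $S$.*

**Proof** By (6), every point of $\mathcal B(x^\star,R)\setminus\{x^\star\}$ lies in the interior of sets $\mathcal A_j$ of arbitrarily high level. There are countably many rings, so we may treat one at a time.

(a) On $\mathcal A_j$, the residual is $\beta r_k^s\xi_j$ plus a $\mathcal C^1$ field independent of $\xi_j$. This field maps the slice to a null set, because $N-D<M$. A zero therefore has probability zero.

(b) If $x\ne x'$ are minimizers, choose $j$ with $x\in\mathcal A_j$ and $h_j(x')=0$. The minima on $S\cap\mathcal A_j$ and on $S\cap\{h_j=0\}$ then agree. Given $\mathcal F$ and $\Psi_{\{j\}}$, the second minimum is constant. The first is strictly increasing in $t_j$ on the half-line where positivity holds. Equality occurs for at most one such $t_j$, and (P) concludes. ∎

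### A.4 Random Mappings

#### A.4.1 Proof of Theorem 7

Fix $z\ne0$. Consider a rational ball $B\subset\mathbb R^{N-D}$ with $S=\{z\}\times B\subseteq\mathcal B(x^\star,R)$, a signed coordinate vector $u$, and an integer $A\ge1$.

Apply Lemma 13 with $p=1$, $m=n$, $K=2C_1$ and $q=n/2$. By Lemma 12, at least half of the rings of the chain are quiet when $n$ is large. The bounds $e^{-nQ(A)/2}$ are summable. Together with Lemma 14(b), this shows that the following holds almost surely, for all $B,u,A$ at once:

> If $\langle u,\Psi\rangle>0$ on $S$, then the minimizer on $S$ is unique. For all large $n$, its $(n,n)$-chain contains a ring with $\eta_j\le2C_1$ and $t_j\ge A$.

Let $x_0\in\mathcal L$ lie in slice $z$ and in the interior of $\mathcal B(x^\star,R)$. By Lemma 14(a), $\Psi(x_0)\ne0$. We can thus choose $B$ and $u$ so that $x_0$ minimizes the misfit on $S$ and $\langle u,\Psi\rangle>0$ there. Next choose $A$ with
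$$\beta A\langle u,\Psi(x_0)\rangle>C_1\|\Psi(x_0)\|.$$
For the rings obtained above and large $n$, continuity bounds the right side of (5) by $-cr_k^s+Cr_k^2$. This is eventually negative, since $s<2$. By (6), $x_0$ is encircled.

Let $R$ run through the integers. The conclusion for each $(R,B,u)$ is a Borel condition on $(z,\Phi)$ when the radii are restricted to $(r_k)$. Fubini's theorem gives it almost surely for almost every $z$. ∎

#### A.4.2 Proof of Corollary 8

**Item 1** By Lemma 2, any neighborhood of $x^\star$ in $\mathcal M^\varepsilon_\delta$ contains $\Gamma(z)$ for all small $z$, and is contained in $\mathcal L_\delta$. Theorem 7 provides uncountably many one-point components. A manifold contained in $\mathbb R^N$ has only countably many components.

**Item 2** Suppose that a continuous $g$ has its graph in $\mathcal L$. The relatively closed sets $\{z:(z,g(z))\in\mathcal L_{1/k}\}$ cover its domain. By Baire's theorem, one of them contains a ball. The graph over that ball is connected and contains an encircled point, which is impossible.

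**Item 3** Otherwise some set $Z=\{z:(z,g(z))\in\mathcal L_\rho\}$ has positive measure. Choose a density point $z_0\in Z$ for which $x_0=(z_0,g(z_0))$ is encircled. For each small encircling radius $r$, continuity gives a point $(z',g(z'))$ at distance $7r/2$ from $x_0$. Since $g$ is Lipschitz, its graph over $\mathcal B(z',cr)$ lies in the shell, with $c>0$ independent of $r$. Thus $\mathcal B(z',cr)\subseteq\mathcal B(z_0,4r)\setminus Z$, which contradicts density.

**Item 4** Here $M\ge N$. Let $u_N^\star$ be the left singular vector for $\tau$. On the cone $\|y\|\le|z|$, we have $\langle u_N^\star,\Psi\rangle=\tau z+o(|z|)$. For small $z\ne0$, one of $u=\pm u_N^\star$ therefore satisfies $\langle u,\Psi\rangle>0$ on $\Gamma(z)$.

We show that, almost surely, no such $\Gamma(z)$ has three points. If one did, we could surround these points by disjoint rational cylinders $W\times B_i$, $i=0,1,2$, and choose rings $j_1,j_2$ and a rational $a>0$ such that:

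- for $i=1,2$, we have $W\times B_i\subseteq\mathcal A_{j_i}$, the function $h_{j_i}$ vanishes on the other two cylinders, and $|t_{j_i}|\le1/a$;
- $\langle u,\Psi\rangle\ge a$ on the three cylinders;
- for some $z\in W$, the three minima $m_i(z)=\min_{y\in B_i}\|\Psi(z,y)\|^2$ agree.

Fix one of these countably many choices, and condition on $\mathcal F$ and $\Psi_{\{j_1,j_2\}}$. The $m_i$ are uniformly Lipschitz in $z$. The value $m_0$ depends on neither coefficient. For $i=1,2$, the value $m_i$ depends only on $z$ and $t_{j_i}$, and it increases with $t_{j_i}$ at a rate bounded away from zero.

On the set of triples $(z,t_{j_1},t_{j_2})$ satisfying the conditions, the pair $(t_{j_1},t_{j_2})$ is therefore a Lipschitz function of the real variable $z$. Its range is a null subset of $\mathbb R^2$, so (P) excludes this event.

A connected subset of $\mathcal M^\varepsilon_\delta$ projects onto an interval of values of $z$. By Theorem 7, this interval is a point. The subset is then finite, hence a singleton. ∎

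#### A.4.3 Proof of Theorem 9

**Upper bound** By Dudley's bound, $J_\Phi$ has on $\mathcal B(x^\star,\delta)$ a modulus
$$\omega(t)=C't^{s-1}\sqrt{\log(C'/t)},$$
where $C'$ is random and large enough that $\omega$ increases on $(0,2\delta]$. The ratio $\omega(t)/t$ decreases.

Put $\mu=7\sigma/8$. If $C$ is large, $\varepsilon$ is small and $\|h\|\ge C\varphi(\varepsilon)$, then $2\varepsilon\,\omega(\|h\|)\le\mu^2\|h\|/4$. In that case, (3) gives
$$\tfrac34\|h_y\|\le\big(\tfrac{16}7+\tfrac14\big)\|h_z\|,$$
so $\|h_y\|\le4\|h_z\|$. Otherwise $\|h_y\|\le C\varphi(\varepsilon)$.

**Lower bound** We look for an unusually high ring among many slices.

*Step 1: parameters.* Take $R=1$. Let $u$ be the left singular vector for $\tau$, so that $\langle u,J^\star(z,y)\rangle=\tau z_1$. Put $\Lambda=2\|J^\star\|$ and $\theta=\sqrt{s-1}$. Define the $\mathcal F$-measurable quantities
$$m=\Big\lceil\Big(\frac{16\Lambda C_1}{\beta\theta\tau}\Big)^2\Big\rceil,\qquad\varrho_n=\frac{600\Lambda^2}{\beta\theta\tau}\,\frac{r_n^{2-s}}{\sqrt n},\qquad p_n=\Big\lfloor\frac{\varrho_n}{40r_n}\Big\rfloor.$$
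Then $\varrho_n\to0$, $r_n/\varrho_n\to0$, and $p_n\ge64^{(s-1)n}$ for large $n$.

Let $T_n=\{\|x-x^\star\|\le4\varrho_n,\ z_1\ge\varrho_n/2\}$. Since $\Phi$ is $\mathcal C^1$, for large $n$ we have on $T_n$
$$\langle u,\Psi\rangle\ge\tau\varrho_n/4,\qquad\|\Psi\|\le4\Lambda\varrho_n,\qquad\|J_\Phi\|\le\Lambda.\tag{7}$$

*Step 2: a barrier.* Let $\mathbf e_1$ be the first basis vector of $\mathbb R^D$. For $1\le i\le p_n$, set
$$z^{(i)}=(\varrho_n+40ir_n)\mathbf e_1,\qquad S_i=\{z^{(i)}\}\times\mathcal B(0,\|z^{(i)}\|).$$
For large $n$, the $18r_n$-neighborhoods of these sets lie in $T_n$. By (7) and Lemma 14(b), the event $E$ of Lemma 13 holds. By Lemma 2, $\Gamma(z^{(i)})=\{x_i\}$.

Take $K=C_1\sqrt{n/m}$, $A=\theta\sqrt n$ and $q=p_n$. Lemma 12 gives a quiet ring in each of the $p_n$ chains. For large $n$, we have $Q(A)\ge e^{-(s-1)n}$, so the bounds $e^{-p_nQ(A)}$ are summable. Hence, almost surely, for all large $n$ some $x_i$ has a quiet ring $j=(k,c)$ with $t_j\ge A$.

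By (7) and the choice of $m$, the right side of (5) for this ring is at most
$$-\tfrac12\beta\theta\tau\sqrt n\,\varrho_nr_k^s+288\Lambda^2r_k^2=\Lambda^2r_k^s\big(288r_k^{2-s}-300r_n^{2-s}\big)<0.$$
By (6), the shell $\{3r_k\le\|x-x_i\|\le4r_k\}$ is disjoint from $\mathcal L_\delta$ once $12r_k\le\delta$.

*Step 3: a tie across the barrier.* Let $z(t)=z^{(i)}+t\mathbf e_1$ for $0\le t\le5r_k$, and put $\varepsilon_n=4\Lambda\varrho_n$. For large $n$, Lemma 2 places every $\Gamma(z(t))$ in $T_n$, and hence in $\mathcal M^{\varepsilon_n}_\delta\subseteq\mathcal L_\delta$. These sets therefore avoid the shell.

Consider the set of $t$ for which $\Gamma(z(t))$ has a point within $3r_k$ of $x_i$, and the set of $t$ for which it has a point at distance at least $4r_k$. Both are closed by Lemma 2, and together they cover $[0,5r_k]$. The first contains $0$ and the second contains $5r_k$, so they intersect. One slice thus contains two points of $\mathcal M^{\varepsilon_n}_\delta$ at distance at least $r_k\ge64^{-m}r_n$.

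Finally, $\log(1/\varepsilon_n)$ is of order $n$, so $\varphi(\varepsilon_n)$ is of order $r_n$. The ratios $\varepsilon_n/\varepsilon_{n+1}$ are bounded, and $\mathcal M^\varepsilon_\delta$ increases with $\varepsilon$. The bound therefore extends to all small $\varepsilon$. ∎
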